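# Eliminating Union from Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of conjunctive queries is equivalent to a single conjunctive query only if it is equivalent to one of its disjuncts. This fails once negated atoms are allowed, and it becomes unclear when a union is really needed. We show that it is coN3EXPTIME-complete to decide whether a union of conjunctive queries with safe negation is equivalent to a single such query. The smallest equivalent query can have triply exponential size. Both lower bounds hold for Boolean unions of two disjuncts and use relations of unbounded arity. Under any fixed arity bound of at least two, the problem is coN2EXPTIME-complete and the worst-case size is doubly exponential. The same doubly exponential bounds hold for queries with inequalities in place of negation. For full queries with negation the problem is coNP-complete.

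## 1 Introduction

Geck, Ketsman, Neven and Schwentick [5] showed that containment and parallel-correctness are as hard for conjunctive queries with negation (CQ$^\neg$) as for their unions (UCQ$^\neg$). A central step of their proof packs all disjuncts of a union into a single CQ$^\neg$. That step preserves the answer to a containment test, but it changes the schema and the meaning of the query.

We ask when a union can be removed *without* changing the query. Call a UCQ$^\neg$ *union-free* if it is equivalent to a single CQ$^\neg$. How hard is it to recognise union-free queries, and how large does the single query have to be?

Without negation the answer is classical. A union of conjunctive queries is union-free exactly if one disjunct contains all the others [10]. The problem is therefore in NP [4], and the query can only shrink. With negation, disjuncts can cooperate. The union of $H(x)\leftarrow A(x),B(x)$ and $H(x)\leftarrow A(x),\neg B(x)$ is equivalent to $H(x)\leftarrow A(x)$, but to neither disjunct. One might still expect the single query to be a common part of the disjuncts, and the problem to be about as hard as containment.

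For full queries this expectation is correct, but in general it is far off. We construct unions of size $O(n)$ whose two disjuncts differ in one unary atom. They are union-free, yet every equivalent CQ$^\neg$ has at least $2^{2^{n^n}}$ variables. The decision problem lies two exponentials above containment.

The table lists our results for a union of size $s$. In each row, the single query may use the same kinds of literals as the union.

| Input | Union-freeness | Worst-case size of the single query |
|---|---|---|
| UCQ$^\neg$, UCQ$^{\neg,\neq}$ | coN3EXPTIME-complete | $2^{2^{s^{\Theta(s)}}}$ |
| the same, with a fixed arity bound $\ge 2$ | coN2EXPTIME-complete | $2^{2^{s^{\Theta(1)}}}$ |
| UCQ$^{\neq}$, with or without such a bound | coN2EXPTIME-complete | $2^{2^{s^{\Theta(1)}}}$ |
| full UCQ$^\neg$ | coNP-complete | at most $s$ |

In the first three rows, deciding whether $r$ disjuncts suffice has the same complexity, for every fixed $r\ge1$.

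The upper bounds come from a product of all small instances on which the query has an answer. The lower bounds are the main contribution. A hardness proof for containment can put a generator on one side and a list of error patterns on the other. Here there is only one query, and every error pattern added as a disjunct must itself be absorbed by the single query. We overcome this with a construction in which an error makes the rest of the query true. It allows us to work under disjunctive integrity constraints. We then choose constraints under which the single query has to list all Boolean functions of exponentially many arguments.

**Outline.** Sections 2 and 3 cover related work and definitions. Section 4 characterises union-freeness and gives the upper bounds. The lower bounds follow in Section 5 for negation and in Section 6 for binary schemas and inequalities. Section 7 treats full queries, and Section 8 concludes.

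## 2 Related work

Containment of CQ$^\neg$s and UCQ$^\neg$s is $\Pi_2^p$-complete for bounded arity [5, 7] and coNEXPTIME-complete in general [5]. From [5, Proposition 5.2] we take the idea of storing several instances in labelled layers and selecting layers by an extra atom. The fallback atoms of Section 5.1, which yield an equivalence between queries, are our addition.

The closest earlier work is in inductive logic programming. The negation of a Boolean CQ$^\neg$ is a function-free clause. Building on Plotkin [9], Nienhuys-Cheng and de Wolf [8] proved that every finite set of function-free clauses has a computable least generalisation under implication. The hull of Section 4 is the counterpart of that object for queries. Decidability of union-freeness for Boolean UCQ$^\neg$s is thus essentially implicit in their work. We are not aware of a published study of its complexity.

Products are also the standard tool for finding a conjunctive query that fits given examples. Willard [11] and ten Cate and Dalmau [2] proved that the corresponding definability problem is coNEXPTIME-complete, by encoding a tiling grid in a product; see [3] for further fitting problems. We also tile a product. In those works, however, the factors are listed in the input. Here they are determined by the query, and there can be doubly exponentially many.

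Section 6 represents a truth value by whether two data values coincide. This device is familiar from hardness proofs for queries with inequalities, such as van der Meyden's [6].

## 3 Definitions

### 3.1 Queries and instances

We use the setting of [5]. An *instance* is a finite set of facts. A fact or instance is *over* a set $X$ if all its values lie in $X$. We write $I_{|X}$ for the set of facts of $I$ over $X$. Whenever convenient, we read variables as data values and vice versa.

A CQ$^{\neg,\neq}$ $C$ consists of a head atom $\mathit{head}_C$, positive atoms $\mathit{pos}_C$, negated atoms $\mathit{neg}_C$, and inequalities between distinct variables. There are no constants, and the body may be empty. Queries are *safe*: every variable occurs in a positive atom.

A valuation $V$ *satisfies* $C$ on $I$ if $V(\mathit{pos}_C)\subseteq I$, $V(\mathit{neg}_C)\cap I=\emptyset$, and $V$ respects the inequalities. It then *derives* the fact $V(\mathit{head}_C)$, and $C(I)$ is the set of derived facts. Thus $C$ is satisfiable if and only if $\mathit{pos}_C\cap\mathit{neg}_C=\emptyset$.

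The classes CQ$^\neg$, CQ$^\neq$ and CQ omit inequalities, negated atoms, or both. For a class $\mathcal C$, we write $\mathrm U\mathcal C$ for finite unions of $\mathcal C$-queries with the same head relation. A query is *Boolean* if its head is nullary, and *full* if in each disjunct all variables occur in the head. Its *size* is the number of occurrences of relation names and variables.

For a finite set $Y$ and a map $g$ from $Y$ to data values, the *pullback* $g^{-1}(I)$ consists of the facts $f$ over $Y$ with $g(f)\in I$. The following two observations are immediate from safety. The first is essentially [5, Lemma 5.4].

**Lemma 3.1.**

1. A valuation satisfies $C$ on $I_{|X}$ if and only if it takes values in $X$ and satisfies $C$ on $I$.
2. If $C$ has no inequalities and $V$ satisfies $C$ on $g^{-1}(I)$, then $g\circ V$ satisfies $C$ on $I$.

### 3.2 Rules

A *rule* has the form $A_1,\dots,A_p\to B_1\vee\dots\vee B_q$, for atoms $A_i,B_j$ and $p,q\ge1$. Every variable on the right must occur on the left, and no atom may occur on both sides. The *violation query* of the rule is the satisfiable Boolean CQ$^\neg$ with body $A_1,\dots,A_p,\neg B_1,\dots,\neg B_q$.

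An instance is a *model* of a set $\Sigma$ of rules if all their violation queries are false on it. By Lemma 3.1, restrictions and pullbacks of models are models. Since $q\ge1$, the instance of all facts over a single value is always a model.

### 3.3 Algorithmic problems

Let $\mathcal C$ be one of CQ$^\neg$, CQ$^\neq$ and CQ$^{\neg,\neq}$. Equivalent queries are sought over the schema of the input query.

> **Union-Free**$(\mathcal C)$
> **Input:** $Q\in\mathrm U\mathcal C$
> **Question:** Is $Q$ equivalent to a query in $\mathcal C$?

> **Disjuncts**$(\mathcal C)$
> **Input:** $Q\in\mathrm U\mathcal C$ and $r\ge1$
> **Question:** Is $Q$ equivalent to a union of at most $r$ queries in $\mathcal C$?

Unsatisfiable disjuncts can be detected in polynomial time, and an unsatisfiable union is trivially union-free. We therefore assume that all disjuncts are satisfiable.

## 4 Union-freeness: characterisation and upper bounds

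An *example* of $Q$ is a pair $(I,h)$ with $h\in Q(I)$. For Boolean queries we omit $h$. A *family* $(I_w,h_w)_{w\in W}$ consists of finitely many examples, at least one, over a finite set $A$ of values.

We use the functions in $A^W$ as new values and write $\hat a$ for the constant function with value $a$. For a fact $f$ over $A^W$, the fact $f(w)$ results from evaluating all entries at $w$. Let $h^*$ be the fact with $h^*(w)=h_w$ for all $w$.

**Definition 4.1.** A fact $f$ over $A^W$ is *forced* if $f(w)\in I_w$ for all $w$, and *excluded* if $f(w)\in I_w$ for no $w$. Let $X\subseteq A^W$.

- A *mixture on $X$* is an instance over $X$ that contains every forced fact over $X$ and no excluded fact.
- The *$\mathcal C$-hull on $X$* is the query with head $h^*$ whose positive atoms are the forced facts over $X$. Its variables are the functions occurring in these facts. If $\mathcal C$ allows negation, all excluded facts over these variables are negated atoms. If $\mathcal C$ allows inequalities, it contains $a\ne b$ for all variables $a,b$ with $a(w)\neq b(w)$ for every $w$. The hull is *defined* only if all entries of $h^*$ are among its variables.

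A defined hull derives $h_w$ on $I_w$ for every $w$, by the valuation $a\mapsto a(w)$.

**Lemma 4.2.** Suppose that $C\in\mathcal C$ derives $h_w$ on $I_w$ for every $w$. Then there is a map $V$ from the variables of $C$ to $A^W$ that sends the head to $h^*$, positive atoms to forced facts, negated atoms to excluded facts, and the two sides of each inequality to functions that differ everywhere. Consequently:

1. $h^*\in C(J)$ for every mixture $J$ on the range of $V$;
2. the $\mathcal C$-hull on $A^W$ is defined and contained in $C$.

*Proof.* Let $V_w$ derive $h_w$ on $I_w$, and put $V(x)(w)=V_w(x)$. This map has the stated properties, so it satisfies $C$ on every mixture on its range. By safety of $C$, its values are variables of the hull, and so the hull is defined. If $V'$ satisfies the hull on an instance, then $V'\circ V$ satisfies $C$ there and derives the same fact. ∎

Let $k\ge1$ be least such that each disjunct of $Q\in\mathrm U\mathcal C$ has at most $k$ variables, and let $A=\{1,\dots,k\}$. If $\mathcal C$ allows negation, the *canonical family* of $Q$ consists of all examples of $Q$ over $A$. For $\mathcal C=\mathrm{CQ}^\neq$, it consists only of the pairs $(V(\mathit{pos}_C),V(\mathit{head}_C))$, where $C$ is a disjunct and $V$ is a valuation into $A$ that respects its inequalities.

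**Lemma 4.3.** If every member of the canonical family of $Q$ is an example of $Q'\in\mathrm U\mathcal C$, then $Q\subseteq Q'$.

*Proof.* Let $V$ derive $h$ on $I$ by a disjunct $C$ of $Q$, and let $D$ be its range. If $\mathcal C$ allows negation, then $(I_{|D},h)$ belongs to the canonical family, up to renaming. Hence $h\in Q'(I_{|D})\subseteq Q'(I)$. For CQ$^\neq$, use $V(\mathit{pos}_C)$ in place of $I_{|D}$, and the monotonicity of $Q'$. ∎

For queries without inequalities, mixtures determine exactly how many variables are needed.

**Theorem 4.4.** For a UCQ$^\neg$ $Q$ and a number $\ell$, the following are equivalent.

1. $Q$ is equivalent to a CQ$^\neg$ with at most $\ell$ variables.
2. $Q$ is equivalent to a CQ$^{\neg,\neq}$ with at most $\ell$ variables.
3. For every family of examples of $Q$ there is $X\subseteq A^W$ with $|X|\le\ell$ such that $h^*\in Q(J)$ for all mixtures $J$ on $X$.

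*Proof.* Clearly (1) implies (2), and (2) implies (3) by Lemma 4.2.

Assume (3), and take $X$ for the canonical family. The forced facts over $X$ form a mixture, so $Q$ derives $h^*$ on them. Hence the CQ$^\neg$-hull $C$ on $X$ is defined, and $Q\subseteq C$ by Lemma 4.3. Conversely, let $V$ satisfy $C$ on $I$. Then $V^{-1}(I)$ is a mixture on $X$, so $h^*\in Q(V^{-1}(I))$. Lemma 3.1(2) gives $V(h^*)\in Q(I)$. ∎

**Proposition 4.5.** Disjuncts$(\mathcal C)$ is in coN3EXPTIME. Every union-free $Q\in\mathrm U\mathcal C$ of size $s$ has an equivalent $\mathcal C$-query of size $2^{2^{s^{O(s)}}}$. For bounded arity, and for $\mathcal C=\mathrm{CQ}^\neq$, these bounds improve to coN2EXPTIME and $2^{2^{s^{O(1)}}}$.

*Proof.* Let $W$ index the canonical family. Call a nonempty $W'\subseteq W$ *good* if the hull of the corresponding subfamily on $A^{W'}$ is defined and contained in $Q$. We claim that $r$ disjuncts suffice if and only if $W$ has a partition into at most $r$ good sets.

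*(If)* The union of their hulls is contained in $Q$, and it contains $Q$ by Lemma 4.3.

*(Only if)* Assign each example to one of the $r$ disjuncts that derives it. The nonempty classes are good by Lemma 4.2(2).

Each hull has at most $s^{|W|}$ variables and size $2^{|W|s^{O(1)}}$. Suppose a hull is defined but not contained in $Q$. By Lemma 3.1(1), this is witnessed by a valuation of the hull and an instance over its range. Such a witness can be written down and checked in time $2^{|W|s^{O(1)}}$, by trying all valuations of $Q$.

We may assume $r\le s$. To accept the complement, guess a collection of subsets of $W$ and verify, using guessed witnesses, that none of them is good. Then check that each of the at most $r^{|W|}$ partitions has a class in the collection. This takes nondeterministic time $2^{|W|s^{O(1)}}$.

Finally, $|W|\le s^s\,2^{s^{a+1}}$, where $a\le s$ is the maximal arity. For CQ$^\neq$ we have $|W|\le s^{s+1}$. ∎

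## 5 Union-freeness: lower bounds for queries with negation

This section proves our main result.

**Theorem 5.1.**

1. Union-Free(CQ$^\neg$) and Union-Free(CQ$^{\neg,\neq}$) are coN3EXPTIME-complete.
2. For every $n\ge2$ there is a union-free UCQ$^\neg$ of size $O(n)$ for which every equivalent CQ$^{\neg,\neq}$ has at least $2^{2^{n^n}}$ variables.

Both lower bounds hold for unions of two Boolean CQ$^\neg$s that differ in one unary atom. The arity of the schemas is unbounded.

The theorem follows from Proposition 4.5, Theorem 4.4, and Propositions 5.5 and 5.6 below with $d=n$.

### 5.1 Absorbing rules into a query

Let $\Sigma$ be a set of $m\ge1$ rules over a schema $\mathcal D$, with violation queries $E_1,\dots,E_m$. Let $G$ be the Boolean CQ consisting of all $\mathcal D$-atoms over one variable. Whenever $G$ is true, so is every Boolean CQ over $\mathcal D$.

The new schema has a relation $\mathrm{Act}$ of arity $m+1$ and, for each $R\in\mathcal D$, a relation $R'$ with one additional column. The *layer* $a$ of an instance $K$ is
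$$K[a]=\{R(\bar t)\mid R'(a,\bar t)\in K\}.$$
As in [5], $\alpha(v,C)$ results from the body of $C$ by replacing each $R(\bar t)$ with $R'(v,\bar t)$, keeping negations. We use the same notation for instances.

For a Boolean CQ $C$, the Boolean CQ$^\neg$ $\Gamma[C]$ has *layer variables* $x,g,y_1,\dots,y_m,z_1,\dots,z_m$. Its body consists of:

- the *main atom* $\mathrm{Act}(x,y_1,\dots,y_m)$;
- the *fallback atoms* $\mathrm{Act}(g,z_1,\dots,z_{e-1},v,z_{e+1},\dots,z_m)$, for $1\le e\le m$ and $v\in\{x,g\}$;
- $\alpha(x,C)$, $\alpha(g,G)$, and both $\alpha(y_e,E_e)$ and $\alpha(z_e,E_e)$ for all $e$, each with its own copy of the non-layer variables.

For a Boolean UCQ $P=P_1\cup P_2$, put $\Gamma[P]=\Gamma[P_1]\cup\Gamma[P_2]$.

The idea is that a layer $x$ which violates rule $e$ can take over the role of $y_e$. Layer $g$ then takes over the role of $x$, and there every CQ is true.

**Lemma 5.2.** If $P$ and a Boolean CQ $C$ agree on all models of $\Sigma$, then $\Gamma[P]$ and $\Gamma[C]$ are equivalent.

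*Proof.* Fix an instance $K$. Call an assignment $\lambda$ of the layer variables an *anchor* if it maps all Act-atoms into $K$, $G$ is true on $K[\lambda(g)]$, and each $E_e$ is true on $K[\lambda(y_e)]$ and on $K[\lambda(z_e)]$. Then $\Gamma[C]$ is true on $K$ exactly if $C$ is true on $K[\lambda(x)]$ for some anchor $\lambda$. The same holds for $P$. If $K[\lambda(x)]$ is a model of $\Sigma$ for every anchor, the two queries therefore agree on $K$.

Otherwise, some $E_e$ is true on $K[\lambda(x)]$ for some anchor $\lambda$. Let $\lambda'$ agree with $\lambda$ on $g$ and on all $z_i$, and put
$$\lambda'(x)=\lambda(g),\qquad \lambda'(y_e)=\lambda(x),\qquad \lambda'(y_i)=\lambda(z_i)\quad(i\ne e).$$
Under $\lambda'$, the main atom becomes the $\lambda$-image of the fallback atom for $(e,x)$. Both fallback atoms with index $i$ become the $\lambda$-image of the one for $(i,g)$. The conditions on the layers hold as well, so $\lambda'$ is an anchor. As $G$ is true on $K[\lambda'(x)]$, both queries are true on $K$. ∎

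The next lemma shows that the added layers offer no other way of removing the union.

**Lemma 5.3.** Let $(I_w)_{w\in W}$ be a family of models of $\Sigma$ over $A$ on which $P$ is true. Suppose that $\Gamma[P]$ is equivalent to a CQ$^{\neg,\neq}$ with $\ell$ variables. Then there is $X\subseteq A^W$ with $|X|\le\ell$ such that $P$ is true on every mixture on $X$ that is a model of $\Sigma$.

*Proof.* Take the positive atoms of $\Gamma[P_1]$ outside $\alpha(x,P_1)$, and read their variables as values outside $A$. Add $\alpha(x,I_w)$ and call the result $K_w$. Then $\Gamma[P]$ is true on $K_w$, and both $K_w[x]=I_w$ and $K_w[g]$ are models of $\Sigma$.

By Theorem 4.4 there is a set $X'$ of at most $\ell$ functions such that $\Gamma[P]$ is true on all mixtures of $(K_w)$ on $X'$. Put $X=X'\cap A^W$. Let $J$ be a mixture of $(I_w)$ on $X$ that is a model of $\Sigma$. We define an instance $K$ over $X'$ as follows.

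- Its Act-facts are the forced Act-facts over $X'$.
- If $\hat x\in X'$, then $K[\hat x]=J$.
- For every other $a\in X'$, choose $w$ with $a(w)\in\{x,g\}$ if there is one, and any $w$ otherwise. Let $K[a]$ be the pullback of $K_w[a(w)]$ along the map $b\mapsto b(w)$ on $X'$.

This is a mixture of $(K_w)$ on $X'$. Indeed, a fact in a layer $a\ne\hat x$ is present exactly if its value at the chosen $w$ is in $K_w$. A fact $R'(\hat x,\bar t)$ with an entry outside $A^W$ is neither forced nor present. Every other fact $R'(\hat x,\bar t)$ is forced or excluded exactly if $R(\bar t)$ is so for $(I_w)$.

Moreover, $K[a]$ is a model of $\Sigma$ whenever $a\in X'$ takes the value $x$ or $g$ somewhere, because it is then $J$ or a pullback of a model.

By the choice of $X'$, some valuation $V$ satisfies a disjunct of $\Gamma[P]$ on $K$. The image of the main atom is forced, so its value at each $w$ is the main atom or a fallback atom. Suppose it is a fallback atom with index $e$ for some $w$. Then $V(y_e)(w)\in\{x,g\}$, and $K[V(y_e)]$ is a model of $\Sigma$ on which $E_e$ is true, a contradiction. Hence $V(x)=\hat x$, and $P$ is true on $K[\hat x]=J$. ∎

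### 5.2 Counting through all Boolean functions

Fix $n\ge2$ and $d\ge1$, and put
$$A=\{0,\dots,n-1\},\qquad L=n^d,\qquad N=2^{2^L}.$$
We identify an *address* $j<L$ with its $d$ digits in base $n$, least significant first. The *base* $B$ consists of the following $O(n)$ facts over $A$:

- $\mathrm{Zero}(0)$, $\mathrm{One}(1)$, $\mathrm{Bit}(0)$, $\mathrm{Bit}(1)$, $\mathrm{Max}(n-1)$, and $\mathrm{Digit}(a)$ for all $a\in A$;
- $\mathrm{If}(1,a,b,a)$ and $\mathrm{If}(0,a,b,b)$ for $a,b\in\{0,1\}$;
- $\mathrm{Add}(a,c,a',c')$ for $a,a'\in A$ and $c,c'\in\{0,1\}$ with $a+c=a'+nc'$.

In Proposition 5.6, $B$ will also contain $n$ unary facts describing an input word.

The schema further has two nullary *flags* $F_1,F_2$ and a relation $U$ of arity $d+1$. All other relations are called *auxiliary*. Let $P_i$ be the Boolean CQ with body $B\cup\{F_i\}$, and let $P=P_1\cup P_2$.

We use two abbreviations in rules. The symbols $\mathbf 0$ and $\mathbf 1$ are variables, and using one of them adds $\mathrm{Zero}(\mathbf 0)$ or $\mathrm{One}(\mathbf 1)$ to the left side. The arrow $\leadsto$ adds $F_1\vee F_2$ to the right side, so that the rule only constrains instances without flags. The tuples $\bar v$ and $\bar v'$ have length $d$.

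- **(R0)** $F_i,\mathrm{Digit}(v_1),\dots,\mathrm{Digit}(v_d)\to U(\bar v,\mathbf 0)\vee U(\bar v,\mathbf 1)$, for $i=1,2$.
- **(R1)** $\leadsto\mathrm{Old}(\mathbf 0,\dots,\mathbf 0;\mathbf 0,\mathbf 1)$.
- **(R2)** $\mathrm{Old}(\bar v;a,a'),\mathrm{Old}(\bar v;b,b'),U(\bar v,u),\mathrm{If}(u,p,q,r),\mathrm{If}(u,p',q',r')\leadsto\mathrm{New}(\bar v;r,r')$, where $(p,q;p',q')$ is one of $(a,b;a,b')$, $(a',b;a',b')$ and $(a,\mathbf 1;a',\mathbf 0)$.
- **(R3)** $\mathrm{New}(\bar v;r,r'),\mathrm{Add}(v_1,c_0,v'_1,c_1),\dots,\mathrm{Add}(v_d,c_{d-1},v'_d,c_d)\leadsto\mathrm{Old}(\bar v';r,r')$, where $c_0$ is $\mathbf 1$ and $c_d$ is $\mathbf 0$.
- **(R4)** $\mathrm{New}(\bar v;r,r'),\mathrm{Max}(v_1),\dots,\mathrm{Max}(v_d)\leadsto\mathrm{Succ}(r,r')$.

In the presence of a flag, (R0) makes $U$ store a string of $L$ bits. Accordingly, let $W=\{0,1\}^L$. For $w=(w_0,\dots,w_{L-1})\in W$, let $I_w$ consist of

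- the base $B$ and the facts $U(j,w_j)$ for $j<L$;
- the flag $F_1$ and all auxiliary facts over $A$, if $w_0=1$;
- the flag $F_2$, if $w_0=0$.

For this family, flags and auxiliary facts are neither forced nor excluded. Let $C^*$ be the Boolean CQ whose body consists of all forced facts over $A^W$.

A fact $\mathrm{Bit}(a)$ is forced exactly if $a$ is one of the $N$ Boolean functions of $w_0,\dots,w_{L-1}$. Rules (R1)–(R4) arrange these functions in a chain, adding one argument at a time.

To describe the chain, let $\mathbb B_j$ be the set of Boolean functions that depend only on $w_0,\dots,w_{j-1}$. For $a,b\in\mathbb B_j$, let $\langle a,b\rangle_j$ be the function "if $w_j$ then $a$ else $b$". This is a bijection from $\mathbb B_j^2$ to $\mathbb B_{j+1}$. Order $\mathbb B_0$ by $\hat0<\hat1$, and order $\mathbb B_{j+1}$ lexicographically through this bijection. In each $\mathbb B_j$ the least element is $\hat0$ and the greatest is $\hat1$. Let $\prec_j$ be the successor relation of $\mathbb B_j$, and list $\mathbb B_L$ in order as
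$$\hat0=e_0,\ e_1,\ \dots,\ e_{N-1}=\hat1.$$

Write $\hat\jmath$ for the tuple of constant functions given by the digits of $j$. Let $J_0$ consist of the forced facts together with

- $\mathrm{Old}(\hat\jmath;a,a')$ for $j<L$ and $a\prec_j a'$;
- $\mathrm{New}(\hat\jmath;a,a')$ for $j<L$ and $a\prec_{j+1}a'$;
- $\mathrm{Succ}(e_p,e_{p+1})$ for $p<N-1$.

Every extension of $J_0$ by auxiliary facts over $A^W$ is a mixture without flags. The same holds for its restriction to any set $X$, and $P$ is false on all these instances.

**Lemma 5.4.** Let $\Sigma$ consist of (R0)–(R4) and any further $\leadsto$-rules.

1. Every $I_w$ is a model of $\Sigma$ on which $P$ is true.
2. If $P$ is true on a model of $\Sigma$, then so is $C^*$.
3. Let $V$ satisfy $C^*$ on a model $I$ of $\Sigma$ on which $P$ is false. Then $I$ has no flag and contains $\mathrm{Succ}(V(e_p),V(e_{p+1}))$ for all $p<N-1$.
4. $J_0$ is a model of (R0)–(R4).

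The proof is in Appendix A.

### 5.3 Size and hardness

**Proposition 5.5.** For all $n\ge2$ and $d\ge1$ there is a union-free union of two Boolean CQ$^\neg$s, of size $O(n+d)$, for which every equivalent CQ$^{\neg,\neq}$ has at least $2^{2^{n^d}}$ variables. Its schema depends only on $d$.

*Proof.* Let $\Sigma$ consist of (R0)–(R4) and the three rules
$$\leadsto\mathrm{Reach}(\mathbf 0);\qquad \mathrm{Reach}(r),\mathrm{Succ}(r,r')\leadsto\mathrm{Reach}(r');\qquad \mathrm{Reach}(\mathbf 1)\leadsto\bot.$$
Here $\bot$ is the empty disjunction, so the last right side is $F_1\vee F_2$. There is a constant number of rules, each of size $O(d)$. Hence $\Gamma[P]$ has size $O(n+d)$.

In the situation of Lemma 5.4(3), the first two rules give $\mathrm{Reach}(V(e_p))\in I$ for all $p$, which violates the third. Together with Lemma 5.4(2), this shows that $P$ and $C^*$ agree on all models of $\Sigma$. By Lemma 5.2, $\Gamma[P]$ is union-free.

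Suppose an equivalent query has fewer than $N$ variables. Then the set $X$ of Lemma 5.3 misses some $e_p$. Consider
$$J=\big(J_0\cup\{\mathrm{Reach}(e_q)\mid q<p\}\big)_{|X}.$$
It is a model of (R0)–(R4) by Lemma 5.4(4). Any violation of the first two new rules would use $e_p$, which is not in $X$. The third holds because $\mathrm{Reach}(e_{N-1})\notin J$. So $J$ is a mixture on $X$ and a model of $\Sigma$ on which $P$ is false. This contradicts Lemma 5.3. ∎

For hardness we use tilings. A *tiling system* is a nonempty finite set $\mathcal T$ of tiles with horizontal and vertical compatibility relations. A *tiling of side $N$ with prefix* $t_0\cdots t_{n-1}$ is a map $\tau:\{0,\dots,N-1\}^2\to\mathcal T$ that respects both relations and has $\tau(p,0)=t_p$ for $p<n$.

We rely on the standard encoding of Turing machines by tilings (see [1, Section 6.1]). A nondeterministic machine yields a fixed tiling system, and its input, padded with blanks, yields the prefix. Accepted inputs have tilings of every side $N\ge n$. Rejected inputs have none once $N$ exceeds the running time and the prefix length by a constant. With polynomial padding, this gives the following.

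> There is a fixed tiling system for which the existence of a tiling of side $2^{2^n}$ with a given prefix of length $n\ge2$ is N2EXPTIME-hard. There is also one for which the problem with side $2^{2^{n^n}}$ is N3EXPTIME-hard.

**Proposition 5.6.** Union-Free(CQ$^\neg$) is coN3EXPTIME-hard, and it is coN2EXPTIME-hard over some fixed schema. Both statements hold for unions of two Boolean queries.

*Proof.* Given a prefix $t_0\cdots t_{n-1}$, take $d=n$ for the first statement and $d=1$ for the second. Add a unary base relation $\mathrm{In}_t$ for each tile $t$, and put the facts $\mathrm{In}_{t_a}(a)$, for $a<n$, into $B$. Let $\Sigma$ consist of (R0)–(R4) and the following rules.

- **(T1)** $\leadsto\mathrm{Pos}(\mathbf 0,\mathbf 0)$.
- **(T2)** $\mathrm{Pos}(a,r),\mathrm{Add}(a,\mathbf 1,a',\mathbf 0),\mathrm{Succ}(r,r')\leadsto\mathrm{Pos}(a',r')$.
- **(T3)** $\mathrm{Pos}(a,r),\mathrm{In}_t(a)\leadsto T_t(r,\mathbf 0)$, for each tile $t$.
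- **(T4)** $\mathrm{Bit}(r),\mathrm{Bit}(s)\leadsto\bigvee_{t\in\mathcal T}T_t(r,s)$.
- **(T5)** $T_t(r,s),T_{t'}(r',s),\mathrm{Succ}(r,r')\leadsto\bot$, for each horizontally incompatible pair $(t,t')$.
- **(T6)** $T_t(r,s),T_{t'}(r,s'),\mathrm{Succ}(s,s')\leadsto\bot$, for each vertically incompatible pair $(t,t')$.

The query $\Gamma[P]$ is computable in polynomial time, and for $d=1$ its schema is fixed. We show that it is union-free if and only if there is no tiling of side $N$ with the given prefix.

*(If)* By Lemmas 5.2 and 5.4(2), it suffices to rule out the situation of Lemma 5.4(3). In that situation, (T1) and (T2) give $\mathrm{Pos}(V(\hat a),V(e_a))\in I$ for all $a<n$. Then (T3) gives $T_{t_a}(V(e_a),V(e_0))\in I$. Put $\tau(a,0)=t_a$ for $a<n$. For every other position $(p,q)$, use (T4) to choose a tile $\tau(p,q)=t$ with $T_t(V(e_p),V(e_q))\in I$. By (T5) and (T6), $\tau$ is a tiling, a contradiction.

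*(Only if)* Let $\tau$ be a tiling. Obtain $J$ from $J_0$ by adding $\mathrm{Pos}(\hat a,e_a)$ for $a<n$ and $T_{\tau(p,q)}(e_p,e_q)$ for $p,q<N$.

Rules (R0)–(R4) do not mention the new facts, and (T1) holds since $e_0=\hat0$. Rule (T2) holds because a forced fact $\mathrm{Add}(\hat a,\hat1,a',\hat0)$ requires $a+1<n$ and $a'=\widehat{a+1}$. Rules (T3)–(T6) hold because $\tau$ is a tiling with the given prefix and Bit holds exactly for $e_0,\dots,e_{N-1}$.

Thus, for every $X$, the instance $J_{|X}$ is a mixture on $X$ and a model of $\Sigma$ on which $P$ is false. By Lemma 5.3, $\Gamma[P]$ is not union-free. ∎

In both propositions, the two disjuncts differ only in the atoms $F_1'(x)$ and $F_2'(x)$.

## 6 Binary schemas and inequalities

The doubly exponential lower bounds need neither wide relations nor negated atoms.

**Theorem 6.1.** Let $\mathcal C$ be CQ$^\neg$, CQ$^\neq$ or CQ$^{\neg,\neq}$.

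1. For every fixed arity bound $a\ge2$, Union-Free$(\mathcal C)$ is coN2EXPTIME-complete. Union-Free(CQ$^\neq$) is coN2EXPTIME-complete also without an arity bound.
2. For every $n\ge2$ there is a union-free query in $\mathrm U\mathcal C$ of size $n^{O(1)}$ for which every equivalent $\mathcal C$-query has at least $2^{2^n}$ variables.

Each lower bound holds for unions of two Boolean queries over a fixed schema of arity at most two.

We use an encoding that gives every potential fact its own value. Consider a schema without nullary relations. For each relation $R$ of arity $k$, the new schema has binary relations $R_1,\dots,R_k$ and a further relation $R_0$.

The *frame* of a finite set $Y$ has a new element $[f]$ for every fact $f=R(t_1,\dots,t_k)$ over $Y$, and consists of the facts $R_i([f],t_i)$ for $1\le i\le k$. For an instance $I$ over $Y$, the instance $\mathrm{enc}_Y(I)$ contains the frame of $Y$. For a satisfiable Boolean CQ$^\neg$ $C$, the Boolean query $\mathrm{enc}(C)$ contains the frame of the variables of $C$. Truth values are added in one of two ways, where $R$ always denotes the relation of $f$.

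- **With negation.** The instance contains $R_0([f])$ for $f\in I$. The query contains $R_0([f])$ for $f\in\mathit{pos}_C$ and $\neg R_0([f])$ for $f\in\mathit{neg}_C$.
- **With inequalities.** Both contain $R_0([f],[f]')$ for every $f$. Here $[f]'$ is $[f]$ itself if $f\in I$, respectively $f\in\mathit{pos}_C$, and a further new element otherwise. The query contains $[f]\neq[f]'$ for $f\in\mathit{neg}_C$.

Unions are encoded disjunct by disjunct. For a fixed schema, the encoding takes polynomial time.

**Lemma 6.2.** Let $Q$ be a Boolean UCQ$^\neg$ over a schema without nullary relations. Let $\mathcal C$ be CQ$^\neg$ or CQ$^\neq$, according to the encoding used.

1. If $Q$ is union-free, then $\mathrm{enc}(Q)$ is equivalent to a $\mathcal C$-query.
2. If $\mathrm{enc}(Q)$ is equivalent to a $\mathcal C$-query with $\ell$ variables, then $Q$ is equivalent to a CQ$^\neg$ with at most $\ell$ variables.

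The proof is in Appendix B.

*Proof of Theorem 6.1.* The upper bounds are in Proposition 4.5. For the lower bounds, apply Lemma 6.2 to the queries of Propositions 5.5 and 5.6 with $d=1$. Their schemas are fixed and have no nullary relations. The case CQ$^{\neg,\neq}$ follows from the case CQ$^\neg$ by Theorem 4.4. ∎

**Corollary 6.3.** The completeness results of Theorems 5.1 and 6.1 also hold for Disjuncts$(\mathcal C)$, both for every fixed $r\ge1$ and when $r$ is part of the input.

*Proof.* Only hardness remains to be shown. The queries $Q$ of our reductions are satisfiable, and false on the empty instance. Add $r-1$ disjuncts $H()\leftarrow Z_i()$ with new nullary relations. If $Q$ is union-free, then $r$ disjuncts suffice for the result.

Conversely, take an equivalent union of at most $r$ queries. None of them is true on the empty instance, so each has a positive atom. A disjunct that is true on $\{Z_i()\}$ therefore has $Z_i()$ as its only positive atom. This accounts for $r-1$ disjuncts, all of which are false on instances without $Z$-facts. On those instances, the remaining disjunct agrees with $Q$. Deleting its literals $\neg Z_i()$ gives a query equivalent to $Q$. ∎

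## 7 Full conjunctive queries

For full queries, a union can only be removed by keeping what its disjuncts share.

**Theorem 7.1.** Union-Free(CQ$^\neg$) is coNP-complete for full input queries. Every union-free full UCQ$^\neg$ is equivalent to a query obtained from one of its disjuncts by deleting literals.

*Proof.* Let $Q=\bigcup_iQ_i$. Call $Q_j$ *most general* if, for every $i$, some substitution $\sigma_i$ maps its head to the head of $Q_i$. By fullness, $\sigma_i$ is unique. The *common part* of $Q_j$ keeps its head and those literals that every $\sigma_i$ maps to a literal of $Q_i$. If the common part is safe, it is a full CQ$^\neg$ that contains $Q$.

Appendix C shows that if $Q$ is union-free, then a most general disjunct exists, and the common part of any such disjunct is safe and contained in $Q$. The common part is computable in polynomial time. Containment of full UCQ$^\neg$s is in coNP [5, Theorem 7.1]. This gives the upper bound and the second statement.

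For hardness, let $\varphi$ be a propositional formula in disjunctive normal form. With new variables $q,q'$, put $\varphi'=\varphi\vee(q\wedge q')\vee(\neg q\wedge\neg q')$. Then $\varphi'$ is valid if and only if $\varphi$ is. For each satisfiable term of $\varphi'$, form a disjunct with head $H(x)$, an atom $D(x)$, and the literals of the term as unary literals on $x$. The common part is $H(x)\leftarrow D(x)$. It is contained in the union exactly if $\varphi'$ is valid. ∎

## 8 Discussion

In the presence of negation, union does not raise the complexity of containment [5]. Our results show that it can nevertheless save three exponentials in query size, even when it is used only once and could be avoided. Recognising that it can be avoided is coN3EXPTIME-complete. Bounding the arity, or using inequalities in place of negation, removes exactly one exponential.

Two questions remain open. Our lower bounds need binary relations, and we have not determined the complexity for unary schemas. They also depend on self-joins, most visibly in the fallback atoms. It would be interesting to know the cost of eliminating union when no relation name occurs twice within a disjunct.

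## Appendix

### A Proofs for Section 5

*Proof of Lemma 5.4.*

**1.** The instance $I_w$ contains $B$ and a flag. So $P$ is true on it and all $\leadsto$-rules hold. Rule (R0) holds because $I_w$ contains $U(j,w_j)$ for every address $j$.

**2.** Let $V$ satisfy $P_i$ on a model $I$. By (R0), for each address $j$ we can choose a bit $w_j$ with $U(V(j),V(w_j))\in I$. For the resulting $w\in W$, the map $V$ sends all base facts and $U$-facts of $I_w$ into $I$. Only base relations and $U$ occur in forced facts. Hence $a\mapsto V(a(w))$ satisfies $C^*$ on $I$.

For the remaining two statements, we collect some consequences of the definitions. Let $u_j$ be the function $w\mapsto w_j$.

- **(a)** Zero, One and Max are forced exactly for $\hat0$, $\hat1$ and $\widehat{n-1}$, respectively.
- **(b)** $U(\hat\jmath,u)$ is forced exactly for $u=u_j$.
- **(c)** For $p,q\in\mathbb B_j$, the fact $\mathrm{If}(u_j,p,q,r)$ is forced exactly for $r=\langle p,q\rangle_j$.
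- **(d)** Set $\bar v=\hat\jmath$, $c_0=\hat1$ and $c_d=\hat0$ in (R3). Its Add-atoms can then be mapped to forced facts if and only if $j+1<L$, and in that case $\bar v'$ must be $\widehat{j+1}$. This holds because the first two arguments of Add determine the other two in each coordinate.
- **(e)** The successor pairs of $\mathbb B_{j+1}$ are exactly
$$\big(\langle a,b\rangle_j,\langle a,b'\rangle_j\big),\qquad \big(\langle a',b\rangle_j,\langle a',b'\rangle_j\big),\qquad \big(\langle a,\hat1\rangle_j,\langle a',\hat0\rangle_j\big),$$
for $a\prec_ja'$ and $b\prec_jb'$. This is the definition of the lexicographic order, since every element of $\mathbb B_j$ occurs in some successor pair.

**3.** The constant functions carry a copy of $B$ inside $C^*$. A flag in $I$ would therefore make $P$ true. So $I$ has no flag, and it satisfies every $\leadsto$-rule without the disjuncts $F_1,F_2$.

We show by induction on $j<L$ that $V$ maps the facts $\mathrm{Old}(\hat\jmath;\cdot,\cdot)$ and $\mathrm{New}(\hat\jmath;\cdot,\cdot)$ of $J_0$ into $I$. For the Old-fact with $j=0$, this follows from (R1) and (a). From the Old-facts for $j$ we obtain the New-facts for $j$ by (R2), using (a), (b), (c) and (e). If $j+1<L$, these give the Old-facts for $j+1$ by (R3) and (d). Finally, (R4) turns the New-facts for $L-1$ into the required Succ-facts.

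**4.** Rule (R0) holds because $J_0$ has no flag, and (R1) holds by (a). Any valuation that maps the left side of (R2), (R3) or (R4) into $J_0$ sends $\bar v$ to some $\hat\jmath$.

For (R2), statements (a), (b), (c) and (e) show that $r\prec_{j+1}r'$, so the New-fact is present. For (R3), we have $r\prec_{j+1}r'$, and $\bar v'=\widehat{j+1}$ by (d), so the Old-fact is present. For (R4), (a) gives $j=L-1$. Hence $r\prec_Lr'$, and the Succ-fact is present. ∎

### B Proofs for Section 6

*Proof of Lemma 6.2.* We treat both encodings together. Statements about primed elements concern only the one with inequalities.

Say that a valuation $V$ of $\mathrm{enc}(C)$ on an instance $K$ *marks* an atom $f$ if $R_0(V([f]))\in K$, respectively if $V([f])=V([f]')$. A satisfying valuation marks every atom in $\mathit{pos}_C$ and none in $\mathit{neg}_C$.

On $\mathrm{enc}_Y(I)$, the positive atoms of $\mathrm{enc}(C)$ force the variables of $C$ into $Y$. They also force $V([f])=[V(f)]$ and $V([f]')=[V(f)]'$. Such a valuation marks $f$ exactly if $V(f)\in I$. We obtain:

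> $(*)$ The valuations satisfying $C$ on $I$ are exactly the restrictions of the valuations satisfying $\mathrm{enc}(C)$ on $\mathrm{enc}_Y(I)$.

**1.** It suffices to show that $Q_1\subseteq Q_2$ implies $\mathrm{enc}(Q_1)\subseteq\mathrm{enc}(Q_2)$. Let $V$ satisfy $\mathrm{enc}(C_1)$ on $K$, for a disjunct $C_1$ of $Q_1$. The marked atoms form an instance $I$ over the variables of $C_1$, and the identity satisfies $C_1$ on $I$. Hence some valuation $V'$ satisfies a disjunct $C_2$ of $Q_2$ on $I$. Define a valuation of $\mathrm{enc}(C_2)$ by
$$x\mapsto V(V'(x)),\qquad [f]\mapsto V([V'(f)]),\qquad [f]'\mapsto V([V'(f)]').$$
The atom $V'(f)$ is marked by $V$ for $f\in\mathit{pos}_{C_2}$, and unmarked for $f\in\mathit{neg}_{C_2}$. The new valuation is therefore well defined and satisfies $\mathrm{enc}(C_2)$ on $K$.

**2.** Let $C\in\mathcal C$ have $\ell$ variables and be equivalent to $\mathrm{enc}(Q)$. We verify condition (3) of Theorem 4.4 for $Q$. Let $(I_w)_{w\in W}$ be a family of examples of $Q$ over $A$. By $(*)$, $C$ is true on every $K_w=\mathrm{enc}_A(I_w)$. Let $V$ be the map of Lemma 4.2 for $C$ and $(K_w)$. Let $X$ be the set of its values that lie in $A^W$, so that $|X|\le\ell$.

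For a fact $f$ of the original schema over $A^W$, define functions $v_f(w)=[f(w)]$ and $v'_f(w)=[f(w)]'$, the latter taken in $K_w$. Each of them determines $f$. The forced facts of $(K_w)$ are:

- $R_i(v_f,t_i)$, for every $f=R(t_1,\dots,t_k)$ over $A^W$ and $1\le i\le k$;
- with negation, $R_0(v_f)$ for every $f$ that is forced for $(I_w)$;
- with inequalities, $R_0(v_f,v'_f)$ for every $f$.

By safety, every value of $V$ is in $A^W$ or has the form $v_f$ or $v'_f$.

Let $J$ be a mixture of $(I_w)$ on $X$. Add all forced facts to obtain a mixture $J'$ on $A^W$ with $J'_{|X}=J$, and put $K=\mathrm{enc}_{A^W}(J')$. Let $\pi$ be the identity on $A^W$, and let it send $v_f$ and $v'_f$ to the elements $[f]$ and $[f]'$ of $K$. This is well defined: if $v_f=v'_f$, then $f$ is forced, so $f\in J'$ and $[f]=[f]'$.

We check that $\pi\circ V$ satisfies $C$ on $K$.

- By the list above, $\pi$ maps forced facts into $K$. This covers the positive atoms.
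- With negation, $\pi$ is injective. Every fact of $K$ is the image of a forced frame fact or of some $R_0(v_f)$ with $f\in J'$. Neither kind is excluded, because $J'$ is a mixture. So $\pi$ maps no excluded fact into $K$.
- With inequalities, $\pi$ identifies two functions only if they are $v_f$ and $v'_f$ for some $f\in J'$. Then $f(w)\in I_w$ for some $w$, and the two functions agree at $w$. So they are not the two sides of an inequality under $V$.

Hence $C$, and with it $\mathrm{enc}(Q)$, is true on the restriction of $K$ to the range of $\pi\circ V$. This range meets $A^W$ exactly in $X$. By Lemma 3.1(1) and $(*)$, a valuation with values in $X$ satisfies a disjunct of $Q$ on $J'$. Thus $Q$ is true on $J$. ∎

### C Proofs for Section 7

*Proof of Theorem 7.1 (continued).* Let the full union $Q$ be equivalent to a CQ$^\neg$ $C$, which need not be full. Let $Y$ be the set of head variables of $C$, and let $\Lambda$ be the set of its literals over $Y$. We first show:

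> $(**)$ If a map $V$ on $Y$ satisfies the literals of $\Lambda$ on $I$, then $V(\mathit{head}_C)\in Q(I)$.

Put $J=V^{-1}(I)$. Since $C$ is satisfiable, the identity satisfies $C$ on $J\cup\mathit{pos}_C$. So $Q$ derives $\mathit{head}_C$ on that instance. By fullness, the deriving valuation takes values in $Y$, and $(J\cup\mathit{pos}_C)_{|Y}=J$. Now $(**)$ follows from Lemma 3.1.

Apply $(**)$ to the identity and the instance formed by the positive atoms of $\Lambda$. It shows that every variable of $Y$ occurs in one of these atoms, and that the head of some disjunct of $Q$ can be mapped to $\mathit{head}_C$.

Next, fix a disjunct $Q_i$. As in the containment test for full queries in [5], consider two instances: $\mathit{pos}_{Q_i}$, and the set of all atoms over the variables of $Q_i$ that are not in $\mathit{neg}_{Q_i}$. The query $C$ derives $\mathit{head}_{Q_i}$ on both. The two valuations restrict to the same map $\tau_i$ on $Y$, because it is determined by the heads. The first instance shows that $\tau_i$ maps the positive atoms of $\Lambda$ into $\mathit{pos}_{Q_i}$. The second shows that it maps the negated atoms of $\Lambda$ into $\mathit{neg}_{Q_i}$.

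So $\mathit{head}_C$ can be mapped to every head of $Q$, and some head of $Q$ can be mapped to $\mathit{head}_C$. It follows that most general disjuncts exist, and that their heads equal $\mathit{head}_C$ up to renaming.

Take any such $Q_j$ and rename its variables so that $\tau_j$ is the identity. Then $\sigma_i=\tau_i$ for all $i$, and the common part of $Q_j$ includes $\Lambda$. It is therefore safe, and by $(**)$ it is contained in $Q$. ∎
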